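# Low-Confidence Self-Distillation under Perfect Learning Collapses for Almost All Binary Data and Can Approximate Any Flow for Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-confidence remasking, a standard decoder for masked diffusion language models, proposes a token at every masked position and keeps the $k$ most confident proposals. Han (2026) conjectured that a model retrained on its own samples from this decoder collapses to a product distribution with at most $k$ uncertain positions. We study this loop under perfect learning, at temperature one and without real data. For almost every data distribution, however strongly dependent, either the loop collapses in this way, doubly exponentially fast, or every limit point contains a *fork*, an explicit pattern of confidences. Almost all binary data collapse, after a delay bounded in terms of the block length alone. With three or more tokens, collapse fails on an open set of data. The formal conjecture, which concerns independent data, is also false. When the vocabulary and the block length may grow, the loop is universal: for every continuous vector field on a compact part of the open simplex, there is a mixture of product distributions whose weights follow an approximate Euler scheme for that field. Consequently, the probability of a fixed set of answers can swing between nearly zero and nearly one forever under block decoding; for $k=1$ the loop can fail to converge on an open set of data; and deciding whether a token ever exceeds a given probability is PSPACE-hard.

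## 1. Introduction

A masked diffusion language model needs a rule for deciding which predictions to keep at each step. In the sampled form of low-confidence remasking, used with LLaDA (Nie et al., 2025), every masked position draws a token and the draws of highest probability are kept. Because the rule sees the values before it selects, its output differs from the model's distribution even at one token per step.

This bias compounds when models are fine-tuned on their own answers, as is done to accelerate decoding (Chen et al., 2025). Han (2026) isolated it by assuming *perfect learning*, under which each round replaces a distribution by the output law of its sampler. For independent positions, he proved that one round sharpens every marginal. He also found that LLaDA and Dream give increasingly similar answers over four rounds, and that exact computations on a binary chain lose almost all their entropy. He conjectured that the loop ends in a product distribution with at most $k$ uncertain positions.

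The one-round theorem cannot be iterated, since the first round already creates dependence. We analyse all rounds and allow arbitrary dependence. All results assume perfect learning, temperature one and no real data. Our contributions:

- *Collapse or fork* (Section 3.1). For every vocabulary and almost every data distribution, the loop collapses doubly exponentially fast unless all its limit points have a fork. For $k=1$, a fork is a most confident uncertain position whose least likely token is at least as probable as every uncertain token that accompanies its most likely one.
- *The vocabulary decides* (Sections 3.2 and 3.3). Almost all binary data collapse, with a time bound that does not depend on the data. Three tokens suffice to prevent collapse on an open set. We also give a product distribution that refutes the formal conjecture for $k=1$.
- *Arbitrary dynamics* (Section 4). For every $k$, and for sufficiently large vocabularies and blocks, the choice of data alone makes the loop approximate any continuous vector field. This yields perpetual oscillation and PSPACE-hardness.

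## 2. Setup

**Low-confidence remasking.** Sequences lie in $\mathcal X^L$, where $|\mathcal X|=m\ge2$ and $L=Kk$ with $K\ge2$. A *context* $c=(D,x_D)$ assigns tokens to a set $D$ of positions; the other positions are masked. We write $q(c)$ for its probability and $q_i$ for the $i$-th marginal of $q$. The *confidence* of token $v$ at a masked position $i$ is $q(x_i=v\mid c)$.

In each of $K$ steps, every masked position independently *proposes* a token from its conditional distribution. The $k$ most confident proposals are *committed*, with ties broken uniformly at random, and the others are discarded. Let $S(q)$ be the law of the output. If all positions keep proposing the tokens of one sequence $x$, the output is $x$. There are at most $L^2$ such proposals, each of probability at least $q(x)$, so

$$S(q)(x)\ge q(x)^{L^2}.\tag{1}$$

The same bound holds for a run started at any context consistent with $x$. No run in this paper visits a context of probability zero.

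**Perfect learning.** From the data distribution $p$, the loop is

$$q_0=p,\qquad q_{t+1}=S(q_t).\tag{2}$$

A position is *uncertain* if its marginal is not a point mass. The *block sampler* decodes consecutive blocks of length $\ell$ from left to right, where $k\mid\ell$ and $\ell\ge2k$. The law of a block given a fixed prefix then follows (2) with $\ell$ in place of $L$. Unless stated otherwise there is one block.

**Regular data.** A distribution is *tie-free* if it has full support and, at every context, tokens at different masked positions have different confidences. We call $p$ *regular* if every $q_t$ is tie-free. Some restriction is needed for collapse, since the uniform distribution is a fixed point.

**Lemma 2.1.** *Lebesgue-almost every distribution is regular, and so is almost every product distribution.*

## 3. Where the loop leads

### 3.1 Collapse or fork

Suppose that $q$ has exactly $j$ deterministic positions, and put $k'=k-(j\bmod k)$. Deterministic positions are committed first, so $k'$ is the number of uncertain positions in the first step that contains any.

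An uncertain position $i$ is a **fork** if it has a token $v$ with two properties:

1. $q_i(v)$ is the largest marginal probability at any uncertain position.
2. For every $x$ with $q(x)>0$ and $x_i=v$, fewer than $k'$ other uncertain positions $l$ satisfy
$$q_l(x_l)>\min\{q_i(w):q_i(w)>0\}.$$

**Theorem 3.1 (Collapse or fork).** *For every regular $p$, exactly one of the following holds.*

*(a) The iterates converge to a product distribution $q_\infty$ with at most $k$ uncertain positions, and for some $T$,*
$$\operatorname{TV}(q_t,q_\infty)\le2^{-2^{t-T}}\qquad(t\ge T).$$

*(b) Every limit point of $(q_t)$ has more than $k$ uncertain positions and has a fork.*

The proof (Appendix A) follows the most confident token $v$. It is committed whenever it is proposed, so its probability cannot fall. Its probability rises when a rival token at the same position is discarded and $v$ is drawn later. Without a fork this happens with probability bounded below. The main work is to show that nearly deterministic positions disturb this argument only by a summable error.

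### 3.2 Binary data collapse

With two tokens, the rival of the most confident token is the least confident token of all, so it loses every comparison.

**Theorem 3.2 (Binary collapse).** *If $m=2$ and $p$ is regular, then Theorem 3.1(a) holds with $T=T(L)$ independent of $p$.*

*For the block sampler and almost every binary $p$, the loop converges to a distribution of entropy at most $kL/\ell$ bits, and*
$$\operatorname{TV}(q_t,q_\infty)\le(L/\ell)\,2^{-2^{t-T(\ell)}}\qquad(t\ge T(\ell)).$$

Thus the delay does not grow as the data approach a tie, and at fixed block length the number of rounds grows at most like $\log\log L$. For larger vocabularies, a dominant answer also excludes forks.

**Corollary 3.3 (A majority answer).** *If $k=1$, $p$ is regular and $p(x^*)>1/2$ for some sequence $x^*$, then Theorem 3.1(a) holds for any $m$.*

### 3.3 Three tokens can prevent collapse

**Proposition 3.4 (Stable forks).** *For every $m\ge3$, $k\ge1$ and $K\ge2$, there is a nonempty open set of data from which the loop converges to a distribution with $k\min\{K,m-1\}$ uncertain positions.*

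Hence collapse holds for almost all data if and only if $m=2$. For $m>K$, every position can remain uncertain.

The formal conjecture (Han, 2026, App. D) excludes these particular starts. It assumes a product distribution that satisfies the following condition.

**(H)** No marginal is uniform on its support, all token probabilities are distinct, and between any two probabilities at one position lies a probability at another position.

The loop can nevertheless build a fork from such a start.

**Theorem 3.5 (The conjecture fails).** *For $k=1$, $L=4002$ and $m=3999$, there is a full-support product distribution satisfying (H) from which the loop converges to a distribution with two uncertain positions. The same conclusion holds for all sufficiently close starts.*

In the example (Appendix B), the tokens that provide the interlacing in (H) die out and leave a fork behind.

## 4. What can happen behind a fork

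A fork holds the largest confidence constant, which leaves the rest of the distribution free to move. Let $\Delta_d^\circ$ be the set of strictly positive probability vectors in $\mathbb R^d$.

**Theorem 4.1 (Universality).** *Fix $k\ge1$, $d\ge2$, a compact set $Z\subset\Delta_d^\circ$, a continuous field $V:Z\to\mathbb R^d$ with $\sum_sV_s=0$, and $\varepsilon>0$. There are $L$, $m$, $a\in(0,1)$, $h\in(0,\varepsilon]$ and product distributions $\pi_0,\dots,\pi_d$ with disjoint supports $\Sigma_0,\dots,\Sigma_d$ such that the mixtures*
$$q^z=a\pi_0+(1-a)\sum_{s=1}^dz_s\pi_s$$
*have the following properties.*

*(a) For all $z\in Z$, $S(q^z)=q^{\Psi(z)}$, where $\Psi$ is a polynomial map and*
$$\|\Psi(z)-z-hV(z)\|_\infty\le\varepsilon h.$$

*(b) Let $k=1$ and $z^*\in Z$. For every full-support $p$ in a neighbourhood of $q^{z^*}$, the weights $z_{t,s}=q_t(\Sigma_s)/\sum_{u\ge1}q_t(\Sigma_u)$ satisfy*
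$$\|z_{t+1}-z_t-hV(z_t)\|_\infty\le2\varepsilon h$$
*whenever $z_0,\dots,z_t\in Z$. The neighbourhood does not depend on $t$.*

In the construction (Appendix C), the first informative token committed reveals the mixture component. The component is therefore chosen by a ranked contest among independent proposals, and the data determine the ranking. A uniformly random ranking favours no component. Exchanging two adjacent ranks changes the outcome by an explicit polynomial in $z$, and these polynomials span a dense set of fields. The fork lets one fixed ranking act as a mixture of many.

**Corollary 4.2 (Perpetual oscillation).**

*(a) For $k=1$ and suitable $L,m$, there is a nonempty open set of data on which the loop does not converge.*

*(b) For every $k$ and $\varepsilon>0$, there are a vocabulary, a block sampler, data $p$ and a set $A$ of sequences such that each of $q_t(A)>1-\varepsilon$ and $q_t(A)<\varepsilon$ holds for infinitely many $t$.*

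If $A$ is the set of correct answers, accuracy is lost and recovered forever, with no learning error and no new data.

**Theorem 4.3 (Prediction is hard).** *Fix $k\ge1$. Given a mixture $p$ of product distributions, specified by rational weights and full marginal tables, together with a position $i$, a token $v$ and a rational $\theta$, it is PSPACE-hard to decide whether $q_{t,i}(v)>\theta$ for some $t$.*

Here $L$ and $m$ are part of the input. Both results are proved in Appendix D.

## 5. Related work

**Low-confidence remasking.** The loop and the conjecture are due to Han (2026). He also proves that products with at most $k$ uncertain positions are fixed points, and credits the case $k=1$ of his sharpening theorem to Zhang et al. Jeon et al. (2026) compute how one pass suppresses non-top tokens for independent, identically distributed positions. Fang et al. (2026) bound the entropy of one pass of confidence-based decoding. We know of no earlier convergence or non-convergence theorem for the iterated rule.

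**Training on generated data.** Earlier analyses describe collapse (Shumailov et al., 2023), stability with real data (Bertrand et al., 2024), reward maximization under curation (Ferbach et al., 2024) and convergence under a truncated continuous sampler (Khelifa et al., 2026). In our setting a standard decoder can by itself prevent convergence.

**Universal dynamics.** The question of realizing arbitrary flows follows Smale (1976) for competing species and Andrade et al. (2021) for learning in games, who also use polynomial approximation. They design the interaction law, whereas we can choose only the initial distribution. Perturbing a balanced family of rankings by adjacent exchanges resembles the construction of McGarvey (1953) in voting theory. Our hardness proof uses the clocked two-register simulation of Branicky (1995).

## 6. Limitations and conclusion

**Limitations.** We do not model learning error, real data or other temperatures. The collapse results exclude a null set, which contains all data without full support. The constant $T(L)$ from our proof is far too large to predict experiments. The examples of Section 4 are worst cases with long blocks and a static weight $a$ close to one, and we prove their robustness only for $k=1$. We do not claim that they occur in natural text. Whether the loop can fail to converge for $m=3$ is open.

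**Conclusion.** Under perfect learning and for almost all data, forks are the only obstruction to collapse. The obstruction is absent with two tokens and can be stable with three. With large vocabularies it allows arbitrary dynamics, so the sharpening seen in binary models does not determine the long-run behaviour there.

## A. Collapse: proofs for Sections 2, 3.1 and 3.2

Constants in this appendix depend only on $L$ and $m$. The *cost* of token $v$ at position $i$ and context $c$ is $q(c,\,x_i\ne v)$. At a given context, higher confidence means lower cost. Committing several tokens lowers the probability of the context by at most the sum of their costs.

### A.1 Almost all data are regular

*Proof of Lemma 2.1.* Assign to each context a total order on the pairs (position, token). Let $S_\prec$ be the sampler that ranks proposals by these orders. There are finitely many such maps. Each is rational on the open simplex and satisfies (1). If $q$ is tie-free, then $S(q)=S_\prec(q)$ for some $\prec$.

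Let $p$ have full support, and let $q_t$ be its first iterate with a tie. Then $p$ is a zero of a function
$$f(p)=r(x_i=v\mid c)-r(x_j=w\mid c),\qquad r=S_{\prec_{t-1}}\circ\dots\circ S_{\prec_0}(p),\quad i\ne j.$$
Choose $x$ extending $c$ with $x_i=v$ and $x_j\ne w$. As $p\to\delta_x$, (1) gives $r\to\delta_x$, so $f(p)\to1$. This limit can be taken through full-support products. Thus $f$ is a nonzero rational function, both on the simplex and on the product family, and its zero set is null in both. There are countably many such $f$. ∎

### A.2 The last $k$ positions

Define
$$\eta(q)=\min\{1-q(c):c\text{ assigns }L-k\text{ positions}\}.$$

**Lemma A.1.** *There is $C\ge1$ such that every tie-free $q$ satisfies*
$$\eta(S(q))\le C\eta(q)^2,\qquad \operatorname{TV}\Bigl(S(q),\bigotimes_iq_i\Bigr)\le C\eta(q).$$

*Proof.* By enlarging $C$ we may assume that $\eta=\eta(q)$ is small.

*The greedy run.* Let $c_0,\dots,c_{K-1}$ be the contexts visited when every position proposes its most likely token. Before the last step, at least $k$ positions of a context attaining $\eta$ are masked, and each has a token of cost at most $\eta$. So each token committed before the last step costs at most $\eta$. Writing $c_{K-1}=(E,y)$, we get $q(x_E=y)\ge1-L\eta$.

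In an actual run, call a proposal other than $y_i$ at $i\in E$ a *miss*. Until the first miss the run visits the greedy contexts, because $q$ is tie-free.

*Typical contexts.* Call a context *typical* if it was reached by committing only tokens of cost at most $L\eta$. It has probability at least $1-L^2\eta$ and agrees with $y$, and a miss at it has probability $O(\eta)$. Each token $y_i$ costs at most $L\eta$ at every context.

At step $s\le K-1$, at least $(K-s)k$ positions of $E$ are masked. So a typical context is followed by a typical one if $s\le K-2$ and the step has at most one miss, or if $s=K-1$ and it has none. Two misses at typical contexts have probability $O(\eta^2)$. Outside that event, the output agrees with $y$ unless the first miss occurs at step $K-1$, at a single position $i$.

*A miss at step $K-1$.* This has probability $O(\eta)$; condition on it. The other $k-1$ masked positions of $E$ are committed. Let $c'$ be the restriction of $y$ to $E\setminus\{i\}$. The miss is committed only if the proposals outside $E$ have confidence $O(\eta)$, which has probability $O(\eta)$. Otherwise some token $w$ at a position $j\notin E$ is committed. The probability that this happens and $i$ misses again in the last step is at most
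$$\sum_{j\notin E}\sum_wq(x_j=w\mid c_{K-2})\,q(x_i\ne y_i\mid c',x_j=w).$$
Both $c_{K-2}$ and $c'$ have probability $1-O(\eta)$, so replacing the first by the second changes the sum by $O(\eta)$. The sum then equals $k\,q(x_i\ne y_i\mid c')=O(\eta)$. This proves $S(q)(x_E\ne y)=O(\eta^2)$.

Finally, with probability $1-O(\eta)$ the run reaches $c_{K-1}$. It then draws the last $k$ positions independently, from laws within $O(\eta)$ of their marginals. For $i\in E$, the marginal $q_i$ is within $O(\eta)$ of $\delta_{y_i}$. This gives the second bound. ∎

Put $\eta_0=1/(2C)$, and suppose that $\eta(q_{t_0})\le\eta_0$. Then $C\eta(q_{t_0+s})\le2^{-2^s}$ for all $s\ge0$. The products $\mu_t=\bigotimes_iq_{t,i}$ satisfy $\operatorname{TV}(\mu_{t+1},\mu_t)\le LC\eta(q_t)$. They therefore converge to a product $q_\infty$, and
$$\operatorname{TV}(q_{t+1},q_\infty)\le(2L+1)\,C\eta(q_t)\qquad(t\ge t_0).$$
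By continuity $\eta(q_\infty)=0$. Hence

$$\eta(q_{t_0})\le\eta_0\ \text{ implies Theorem 3.1(a) with }T=t_0+O(1).\tag{3}$$

### A.3 Nearly certain tokens lock

Put $\gamma=m^{-L}$, $\delta=\gamma^{2L^2}/2$ and $u_0=\min\{\eta_0,\delta\}/L$.

**Lemma A.2.** *Let $q$ be tie-free with $\eta(q)>\eta_0$. If $u=1-q_i(v)\le u_0$, then $1-S(q)_i(v)\le(1-\delta)u$.*

*Proof.* Call a step an *opening* if $i$ is masked and fewer than $k$ proposals at other positions are more confident than $v$. Token $v$ costs at most $u$ at every context. By induction, the following hold up to the first opening: all tokens committed so far cost at most $u$; the context has probability at least $1-Lu$; $v$ is the most likely token at $i$; and $i$ is still masked, whatever it has proposed. The first opening precedes the last step, since otherwise $\eta(q)\le Lu\le\eta_0$.

If $i$ proposes $v$ at the first opening, $v$ is committed. Given the history and the other proposals, $i$ proposes something else with probability at most $u/(1-Lu)$.

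Let $x$ be a most likely sequence. Then $q(x)\ge\gamma>u$, so $x_i=v$. With probability at least $\gamma^{L^2}$, all other positions propose the tokens of $x$ up to and including the first opening. These proposals have confidence at least $\gamma$. A proposal other than $v$ at $i$ has confidence at most $2u<\gamma$, so it is discarded. The context stays consistent with $x$, and by (1) the run then outputs $x$ with probability at least $\gamma^{L^2}$. Therefore
$$1-S(q)_i(v)\le\frac{u}{1-Lu}(1-2\delta)\le(1-\delta)u.\qquad∎$$

### A.4 The leading token gains

**Lemma A.3.** *Let $q$ be tie-free. Let $(D,y)$ be a context with $|D|<L-k$ and probability $1-\varepsilon$, where $\varepsilon\le u_0/3$. Suppose that*
$$\operatorname{top}(q):=\max_{i\notin D,\,v}q_i(v)<1-u_0,$$
*and put $k'=k-(|D|\bmod k)$. There is a restriction $c$ of $(D,y)$ such that the following hold, where $\tilde q=q(\cdot\mid c)$ and $(i,v)$ maximizes $\tilde q_i(v)$ over $i\notin D$.*

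*(a) $\operatorname{top}(S(q))\ge\operatorname{top}(q)-O(\varepsilon)$.*

*(b) Suppose that $x_D=y$, $x_i=v$, $w\ne v$, and at least $k'$ positions $j\notin D\cup\{i\}$ satisfy $\tilde q_j(x_j)>\tilde q_i(w)$. Then*
$$\operatorname{top}(S(q))\ge\operatorname{top}(q)-O(\varepsilon)+\tilde q_i(w)\,q(x)^{L^2}.$$

*Proof.* Conditioning on a restriction of $(D,y)$ moves $q$ by at most $\varepsilon$ in total variation. At such contexts the tokens of $y$ have confidence at least $1-\varepsilon$ and beat all others. So with probability $1-O(\varepsilon)$, the first $\lfloor|D|/k\rfloor$ steps reach one particular restriction $c$, which is unique because $q$ is tie-free.

At $c$, only the $k-k'$ remaining tokens of $y$ can beat $v$. Thus $v$ is committed whenever it is proposed, which gives (a).

For (b), consider also the disjoint event that $i$ proposes $w$ at $c$, while all other proposals at this step, and all later proposals, agree with $x$. At least $k$ proposals beat $w$, so the output is $x$. Given $c$, this event has probability at least $\tilde q_i(w)q(x)^{L^2}$. ∎

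### A.5 The collapse theorems

Call a position *locked* if one of its tokens has marginal probability at least $1-u_0$. Let $D_t$ be the locked set of $q_t$, and let $\varepsilon_t$ be the probability that some locked position deviates from that token.

While $\eta(q_t)>\eta_0$, we have $|D_t|<L-k$, because $Lu_0\le\eta_0$. By Lemma A.2, locked positions stay locked with the same token. If $D_t$ has not changed for $\tau$ rounds, then

$$\varepsilon_t\le Lu_0(1-\delta)^\tau.\tag{4}$$

*Proof of Theorem 3.1.* The alternatives exclude each other. By (3), we may assume that $\eta(q_t)>\eta_0$ for all $t$. Then $D_t$ is eventually a constant set $D$, and $\sum_t\varepsilon_t<\infty$ by (4). The deterministic positions of any limit point $q$ are exactly $D$, so more than $k$ positions are uncertain.

Take a subsequence converging to $q$ along which the pair $(i,v)$ of Lemma A.3 is constant. Along it $\tilde q_t\to q$, so $(i,v)$ has the first property of a fork. Suppose the second fails for a sequence $x$. Choose $w\ne v$ attaining the smallest positive probability at $i$. Lemma A.3(b) then gives a gain bounded away from zero at infinitely many times. By Lemma A.3(a), the losses are summable. This contradicts $\operatorname{top}(q_t)\le1$. ∎

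*Proof of Theorem 3.2.* Apply Lemma A.3 with $m=2$, and let $w$ be the other token at $i$. Since $v$ is the most confident token outside $D$ and there are no ties, every token at every other position outside $D$ beats $w$. There are at least $k$ such positions. Also $\tilde q_i(w)\ge u_0/2$ and $q(x_D=y,x_i=v)\ge1/4$, so some admissible $x$ has $q(x)\ge2^{-L-1}$. The gain in part (b) is therefore at least
$$g=\tfrac12u_0\,2^{-(L+1)L^2}.$$

By (4), once $D_t$ has been constant for a number of rounds depending only on $L$, $\operatorname{top}(q_t)$ grows by at least $g/2$ per round. Hence within a bounded number of rounds either $D_t$ grows or $\eta(q_t)\le\eta_0$. The set can grow at most $L$ times, so (3) applies with $t_0$ bounded in terms of $L$.

For the block sampler, almost every $p$ has regular conditional laws for all blocks and prefixes. Apply the first part to each of them. Coupling the blocks in order gives the total variation bound, and the chain rule gives the entropy bound. ∎

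*Proof of Corollary 3.3.* Suppose that $q$ is tie-free and $q(x^*)>1/2$. At every context consistent with $x^*$, the most confident token belongs to $x^*$ and is committed whenever it is proposed. The chain rule gives $S(q)(x^*)\ge q(x^*)$. So every limit point gives $x^*$ probability above $1/2$. At a fork we would have $v=x_i^*$, and the smallest positive probability at $i$ would be below $1/2$. With a second uncertain position, $x^*$ violates the second property of a fork. This excludes Theorem 3.1(b). ∎

## B. Stable forks: proofs for Section 3.3

Given $\Sigma\subseteq\mathcal X^L$, call a context *legal* if it extends to a sequence in $\Sigma$. A token is legal at that context if adding it gives a legal context. We write $\bar q=q(\cdot\mid\Sigma)$ and $\varepsilon=q(\Sigma^c)$.

### B.1 Noise outside the support dies out

**Lemma B.1.** *Suppose that $\Sigma$ places no constraint on $k$ given "free" positions, and that $k=1$ or $\Sigma$ is a product set. Let $\mathcal Q$ be a compact set of distributions with support exactly $\Sigma$. Assume that under each of them, at every legal context, all tokens at masked free positions are less confident than all legal tokens at other masked positions.*

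*Let $q$ have full support, with $\bar q\in\mathcal Q$. Then the conditionals of $q$ and $\bar q$ at legal contexts differ by $O(\varepsilon)$, and $S(q)(\Sigma^c)=O(\varepsilon^2)$, uniformly over $\mathcal Q$.*

*Proof.* By compactness, legal contexts and tokens have $\bar q$-probabilities bounded below. This gives the first claim. For small $\varepsilon$, it follows that at legal contexts illegal proposals have probability $O(\varepsilon)$ and lose to all legal ones, and that the assumed strict inequalities hold for $q$ too.

Committing legal tokens preserves legality, because $k=1$ or $\Sigma$ is a product. So an output outside $\Sigma$ requires a first illegal commit, at a position $j$ that is not free. If this occurs before the last step, some proposal at that step was discarded, and it must also be illegal. If it occurs at the last step, some free position was committed earlier while the proposal at $j$ was discarded, so that proposal was illegal. In both cases there are two illegal proposals at legal contexts, which has probability $O(\varepsilon^2)$. ∎

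*Proof of Proposition 3.4.* Split the positions into groups $G_1,\dots,G_K$ of size $k$. Let $\Sigma$ be a product set with $n_s=\max\{1,m-K+s\}$ tokens at each position of $G_s$, and let $r$ be uniform on $\Sigma$. Then $r$ has $k\min\{K,m-1\}$ uncertain positions.

Let $\mathcal Q$ be a small closed neighbourhood of $r$ among distributions on $\Sigma$. At every legal context, the legal tokens of $G_s$ have confidence close to $1/n_s$. So Lemma B.1 applies with $G_K$ free. Without illegal proposals, the sampler commits the positions with $n_s=1$ and then the remaining groups in order. Thus, for $\bar q_t\in\mathcal Q$,
$$\varepsilon_{t+1}=O(\varepsilon_t^2),\qquad\bar q_{t+1}=\operatorname{proj}_G(\bar q_t)+O(\varepsilon_t),$$
where
$$\operatorname{proj}_G(q)(x)=\prod_s\prod_{i\in G_s}q(x_i\mid x_{G_1\cup\dots\cup G_{s-1}}).$$

This map fixes $r$ and is Lipschitz near $r$. It is idempotent, because it preserves the conditionals that define it. Hence $\operatorname{proj}_G(\bar q_{t+1})=\operatorname{proj}_G(\bar q_t)+O(\varepsilon_t)$. For full-support $p$ close to $r$, induction shows that $\varepsilon_t\le2^{-t}\varepsilon_0$ and $\bar q_t\in\mathcal Q$ for all $t$. So $q_t$ converges to a distribution with support $\Sigma$. ∎

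### B.2 The counterexample

*Proof of Theorem 3.5.* In this proof $\delta=10^{-3}$ and $m=3999$.

*The data.* Take the following independent positions.

- Position $A$ has three tokens, with probabilities $1-2\delta$, $1.2\delta$ and $0.8\delta$.
- Position $B$ has probabilities $2j/(m(m+1))$ for $1\le j\le m$. The largest is $\delta/2$.
- There are $m+1$ *separators* with tokens $0$ and $1$. Their probabilities of $1$ are $1.5\delta$, $\delta$, and $(2j+1)/(m(m+1))$ for $1\le j<m$.

The separators interlace the probabilities of $A$ and those of $B$. The value $1-2\delta$ lies between the two probabilities of each separator. So (H) holds for the positive probabilities.

For full support, give the $j$-th unused token of position $i\in\{1,\dots,L\}$ probability $\tau^{jL+i}$, taken from that position's most likely token. These values interlace each other. For small $\tau$, the least probability of $B$ separates them from all other values. Thus (H) still holds.

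Let $\Sigma$ be the set on which all separators are $0$ and $A$ takes one of its three original tokens. Let $r$ be the product distribution on $\Sigma$ with the original marginals of $A$ and $B$.

*The first round.* First take $\tau=0$. A separator's $0$ beats all tokens of $A$ and $B$. While $j$ separators are masked, a $0$ is therefore committed except with probability at most $(1.5\delta)^j$.

Suppose that only one separator remains. If it proposes $0$, it is committed, followed by $A$ and then $B$. If it proposes $1$, then with probability at least $1-3.5\delta$ two things happen: $A$ proposes its most likely token at that step, and the separator proposes $0$ at the next. Both are committed, and $B$ is drawn last. Couple the output with a sample of $r$ through the indicated draws of $A$ and $B$. This gives
$$\operatorname{TV}(q_1,r)\le\sum_{j\ge2}(1.5\delta)^j+(1.5\delta)(3.5\delta)<8\delta^2.$$
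For small $\tau>0$ the left side is below $9\delta^2$. The start is then tie-free, so $S$ is continuous there and the same bound holds for nearby starts.

*Later rounds.* Suppose that $\varepsilon\le9\delta^2$ and $\operatorname{TV}(\bar q,r)\le90\delta^2$. Conditioning on zeros at some separators gives a law within $\varepsilon$ of $\bar q$, hence within $0.1\delta$ of $r$, whose mass outside $\Sigma$ is at most $\varepsilon$. At these contexts, separator zeros beat the legal tokens of $A$, and those beat all remaining tokens.

With probability at least $1-\sum_{j\ge1}\varepsilon^j$, all separators are committed first, as zeros. A legal proposal of $A$ is then committed, and $B$ follows. Therefore

$$S(q)\ge(1-2\varepsilon)\,\bar q\quad\text{pointwise}.\tag{5}$$

There are three ways to leave $\Sigma$.

1. At least two separators remain and all propose nonzero tokens. This has probability at most $2\varepsilon^2$.
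2. The last separator proposes a nonzero token, which has probability at most $\varepsilon$. Position $A$ proposes an illegal token with probability at most $\varepsilon$, and otherwise it is committed. By the chain rule, each of the two remaining orders then contributes at most $\varepsilon$ to the probability of an illegal output. The total is at most $3\varepsilon^2$.
3. After all zeros, $A$ proposes an illegal token, which has probability at most $\varepsilon$. It is committed only if the proposal of $B$ has confidence at most $\varepsilon$, which has probability at most $m\varepsilon$. The order $B,A$ contributes at most $\varepsilon$, by the chain rule. The total is at most $(m+1)\varepsilon^2$.

Hence $\varepsilon_{t+1}\le(m+6)\varepsilon_t^2\le\varepsilon_t/2$, and (5) gives $\operatorname{TV}(\bar q_{t+1},\bar q_t)\le2\varepsilon_t$. We start from $\varepsilon_1\le9\delta^2$ and $\operatorname{TV}(\bar q_1,r)\le18\delta^2$. By induction $\operatorname{TV}(\bar q_t,r)\le54\delta^2$ for all $t\ge1$, and $q_t$ converges to a distribution on $\Sigma$ within $54\delta^2$ of $r$. Both $A$ and $B$ are uncertain in the limit. ∎

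## C. Universality: proof of Theorem 4.1

We call the components $1,\dots,d$ *live* and component $0$ *idle*. Put $b=1-a$, and let $e_s$ be the standard basis vectors of $\mathbb R^d$.

### C.1 Ranked contests generate polynomial fields

A *jury* has $r\ge2$ jurors. Each juror independently proposes the idle component with probability $a$, and live component $s$ with probability $bz_s$. For juror $j$, the live components are split into two *bundles*, $U_j$ and its complement, either of which may be empty. The jury also has a total order on its $2r$ bundles. The live proposal in the highest bundle wins.

Let $J_s(z)$ be the probability that there is a winner and its component is $s$. With $\beta=a^r$, we have $\sum_sJ_s=1-\beta$.

*Averaging.* Fix the bundles and choose the order uniformly. Given the proposals, every live juror is equally likely to win. Hence

$$\frac1{(2r)!}\sum_{\text{orders}}J(z)=(1-\beta)\,z.\tag{6}$$

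*Exchanging two ranks.* Let $U_1=\{s\}$ and $U_2=\{d\}$, where $s<d$. Rank the complements of $U_3,\dots,U_r$ first, then $U_1$, then $U_2$, then the other bundles. Call this jury $J$, and let $J'$ be obtained by exchanging $U_1$ and $U_2$. The winners differ exactly when jurors $1$ and $2$ propose $s$ and $d$, and every juror $j\ge3$ is idle or proposes from $U_j$. Therefore

$$J-J'=b^2z_sz_d\prod_{j\ge3}\Bigl(a+b\sum_{u\in U_j}z_u\Bigr)\,(e_s-e_d).\tag{7}$$

Taking $U_j$ to be all live components, $\{u\}$ or $\emptyset$ makes the $j$-th factor $1$, $a+bz_u$ or $a$. The last two differ by $bz_u$. So for a monomial $f$ of degree $g\le r-2$, the field $z_sz_df(z)(e_s-e_d)$ is $b^{-2-g}$ times a signed sum of $2^g$ differences of the form (7).

*The target field.* Since $V=\sum_{s<d}V_s(e_s-e_d)$, the Weierstrass theorem applied to $V_s/(z_sz_d)$ gives polynomials $f_s$ such that

$$W=\sum_{s<d}z_sz_df_s(z)(e_s-e_d)\tag{8}$$

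is within $\varepsilon/2$ of $V$ on $Z$. Choose $r\ge2$ so that all $f_s$ have degree at most $r-2$. Then
$$W=\sum_{i=1}^Ic_i\bigl(J^{(i)}-J'^{(i)}\bigr),$$
where the number $I\ge1$ of terms does not depend on $a$.

For each $i$, list all $(2r)!$ orders of the bundles of $J^{(i)}$. The combined list has $N=I\,(2r)!$ juries. Now fix $b=1/(rN)$, so that $1-\beta\le1/N$ and $\beta\le e^{-1/N}$. Choose $h\in(0,\varepsilon]$ with $h\max_i|c_i|\le1/N$.

Give each entry weight $1/N$. For each $i$, move weight $h(1-\beta)c_i$ from $J'^{(i)}$ to $J^{(i)}$. The resulting weights $\omega_J$ form a probability vector, and (6) gives

$$\sum_J\omega_J\frac{J(z)}{1-\beta}=z+hW(z).\tag{9}$$

*Replacing the mixture by a sequence.* For $g=1,\dots,M$, assign weight $(1-\beta)\beta^{g-1}$ to an entry $J^{[g]}$ whose unfilled weight is largest. Before this assignment the unfilled weights sum to $\beta^{g-1}$. The largest is thus at least $\beta^{g-1}/N\ge(1-\beta)\beta^{g-1}$, so no entry is overfilled. Define

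$$\Psi(z)=\sum_{g=1}^M\beta^{g-1}J^{[g]}(z)+\beta^Mz.\tag{10}$$

The weight left unfilled is $\beta^M$, so (9) yields

$$\|\Psi(z)-z-hW(z)\|_\infty\le\beta^M\le e^{-M/N}.\tag{11}$$

Choose $M$ so that the right side is at most $\varepsilon h/2$.

### C.2 Encoding the contests in the data

Use one *fork position*, one position for each of the $rM$ jurors, and $k-1$ constant positions. Add between $1$ and $k$ free positions so that $k\mid L$. Free positions are uniform on $\mathcal X$ in every component.

At the fork and at each juror, give the $d+1$ components disjoint sets of tokens, called *slots*. Under $\pi_s$, all positions are independent, and the fork and jurors are uniform on their slots for $s$. At the empty context, a token in a slot has confidence equal to its component's weight divided by the slot size.

Order the $P=d(rM+1)$ live slots as follows. First come the slots of jury $J^{[1]}$, in an order refining its order on bundles. Then come those of $J^{[2]},\dots,J^{[M]}$ in the same way. The live slots of the fork come last. Give these slots sizes $n_1<\dots<n_P$ with

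$$\frac{n_{i+1}}{n_i}>\kappa:=\max_{z\in Z}\max_{s,u}\frac{z_s}{z_u}.\tag{12}$$

Give the idle slot of the fork size $1$. Give the idle slots of the jurors distinct sizes larger than $n_P/(b\min_{z\in Z,s}z_s)$. Take $m$ larger than twice the sum of all slot sizes.

Since $a>1/2$, for every $z\in Z$ the confidences at the empty context decrease in this order:

1. the constant tokens;
2. the idle token of the fork;
3. the live slots, in the prescribed order;
4. the idle slots of the jurors;
5. the free tokens.

*Proof of part (a).* The first step commits the $k-1$ constants and one further token. If the fork proposes its idle token, which has probability $a$, that token is committed. Otherwise the winner of the first jury with a live proposal is committed. If every juror is idle, the fork's own live proposal is committed. So the component of the committed token has law $(a,\,b\Psi(z))$, with $\Psi$ as in (10). Given its slot, the token is uniform on that slot.

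This token identifies the component $s$. From then on, the conditional law of each masked position is uniform on a fixed set. The confidence of a proposal therefore does not depend on its value, and the remaining tokens are independent draws from the marginals of $\pi_s$. Hence $S(q^z)=q^{\Psi(z)}$, and (11) gives the error bound. ∎

### C.3 Robustness

*Proof of part (b).* Here $k=1$ and there is one free position. Put $\Sigma=\bigcup_s\Sigma_s$. Let $\mathcal Q$ consist of the mixtures
$$a'\pi_0'+(1-a')\sum_sz_s\pi_s',$$
where $z\in Z$, $a'$ lies in a small closed interval around $a$, and each $\pi_s'$ lies in a small closed neighbourhood of $\pi_s$ among distributions on $\Sigma_s$. The $\pi_s'$ need not be products.

For small neighbourhoods, the strict order at the empty context persists on $\mathcal Q$. After the first commit, the masked positions have supports of distinct sizes and nearly uniform conditionals. They are therefore decoded in a fixed order, whatever they propose. By the chain rule, $S$ preserves $a'$ and every $\pi_s'$, and sends $z$ to $\Psi_{a'}(z)$, the map (10) with $a'$ in place of $a$.

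The hypotheses of Lemma B.1 hold, so $\varepsilon_{t+1}=O(\varepsilon_t^2)$ whenever $\bar q_t\in\mathcal Q$, where $\varepsilon_t=q_t(\Sigma^c)$. In a run of $\bar q_t$, every winner wins by a margin that is uniform over $\mathcal Q$. Coupling the proposals therefore gives
$$q_{t+1}=S(\bar q_t)+O(\varepsilon_t).$$
The entries of $\Psi_{a'}(z)$ are bounded below, by the last term of (10). So $a'$ and the $\pi_s'$ move by $O(\varepsilon_t)$ in round $t$, and $z_{t+1}=\Psi_{a'}(z_t)+O(\varepsilon_t)$.

For $p$ close to $q^{z^*}$, induction gives $\varepsilon_t\le2^{-t}\varepsilon_0$ and a total movement of $O(\varepsilon_0)$. Thus $\bar q_t\in\mathcal Q$ for as long as the weights stay in $Z$. Since $\Psi_{a'}$ is continuous in $a'$, a sufficiently small neighbourhood makes the additional error at most $\varepsilon h$ at all these times. ∎

## D. Oscillation and hardness: proofs for Section 4

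### D.1 A clock

**Lemma D.1.** *There is $\varepsilon_*>0$ with the following property. Suppose that $0<h\le\varepsilon_*$, that $w\in\mathbb C$ has $|w|\in[0.9,1.1]$, and that*
$$\bigl|w'-w-h(\mathrm i+1-|w|^2)w\bigr|\le\varepsilon_*h.$$
*Then $|w'|\in[0.9,1.1]$, and the argument increases by an amount in $[h/2,2h]$.*

*Proof.* With $\rho=|w|$, we have $|w'|=\rho+h\rho(1-\rho^2)+O(\varepsilon_*h)$ and $\arg(w'/w)=h+O(\varepsilon_*h)$. The map $\rho\mapsto\rho+h\rho(1-\rho^2)$ is increasing on $[0.9,1.1]$ and moves each endpoint inward by at least $0.17h$. ∎

*Proof of Corollary 4.2.* Take $d=3$. Parametrize $Z$ by $|w|\le2$, with $z_1=\frac13+\frac1{20}\operatorname{Re}w$ and $z_2=\frac13+\frac1{20}\operatorname{Im}w$. Apply Theorem 4.1 to the field $(\mathrm i+1-|w|^2)w$ with a sufficiently small error, starting at $w=1$. By Lemma D.1, the weights stay in $Z$ and rotate forever. Each of $z_{t,1}>\frac13+0.04$ and $z_{t,1}<\frac13-0.04$ holds infinitely often. Theorem 4.1(b) gives the same conclusion on an open set when $k=1$, which proves (a).

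For (b), let $p$ consist of $B$ independent blocks with law $q^{z_0}$. Under the block sampler, $q_t=(q^{z_t})^{\otimes B}$. Let $A$ be the event that more than $bB/3$ blocks lie in $\Sigma_1$. Chebyshev's inequality gives the claim for large $B$. ∎

### D.2 PSPACE-hardness

*Proof of Theorem 4.3.* Fix a polynomial-space Turing machine for a PSPACE-complete language, which accepts by setting a flag in its first cell. Encode each cell and its head state by a constant number of bits. An input then gives a map $F:\{0,1\}^n\to\{0,1\}^n$, each output of which depends on a bounded number of bits, and a start $y^0$ with $y_1^0=0$. The machine accepts exactly when $y^\tau=F^\tau(y^0)$ has first bit $1$ for some $\tau$. By padding, we may assume that $n$ is large.

*A field that iterates $F$.* Let $\tilde F$ be the multilinear extension of $F$. Let $\chi$ be the continuous function that is $0$ below $1/3$, $1$ above $2/3$ and linear between, applied coordinatewise. For $\xi=(w,u,v)\in\mathbb C\times\mathbb R^n\times\mathbb R^n$, with all real coordinates in $[-2,2]$, define $V$ by
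$$\dot w=(\mathrm i+1-|w|^2)w,\qquad
\dot v=10(\operatorname{Im}w)_+\bigl(\tilde F(\chi(u))-v\bigr),\qquad
\dot u=10(-\operatorname{Im}w)_+\bigl(\chi(v)-u\bigr).$$

Fix a rational $\varepsilon>0$ with $\varepsilon\le\min\{0.01,\varepsilon_*/2\}$. Consider any sequence from $\xi_0=(1,y^0,y^0)$ that satisfies, while it is in the box,

$$\|\xi_{t+1}-\xi_t-hV(\xi_t)\|_\infty\le\varepsilon h,\qquad h\le\varepsilon.\tag{13}$$

By Lemma D.1, each half-turn of $w$ lasts at most $7/h$ steps. At least $1/h$ of these have $|\operatorname{Im}w|\ge0.45$.

Suppose that at the start of turn $\tau$, $u$ is within $0.1$ of $y^\tau$ and $v$ is within $0.2$ of it, in the maximum norm. During the upper half-turn, $u$ moves by at most $7\varepsilon$, so $\chi(u)=y^\tau$. Meanwhile $v$ contracts toward $y^{\tau+1}$ and ends within
$$1.2\,e^{-4.5}+7\varepsilon<0.1$$
of it. During the lower half-turn the roles are exchanged: $v$ moves by at most $7\varepsilon$, and $u$ ends within $0.1$ of $y^{\tau+1}$. This closes the induction and keeps the sequence in the box.

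If the machine accepts, $u_1$ exceeds $0.9$ at some time. Otherwise $u_1\le0.1+14\varepsilon<0.3$ at all times.

*Polynomial size.* Each coordinate of $V$ is one of finitely many continuous functions of boundedly many variables. Replace these by fixed rational polynomials with error at most $\varepsilon/3$. The resulting field $\hat V$ has bounded degree and $O(n)$ monomials.

Put $d=2n+3$ and $\varrho=n^{-5}$. Let $Z$ be the image of the box under $z_s=1/d+\varrho\,\xi_s$ for $s<d$, with $z_d=1-\sum_{s<d}z_s$. In (8), take $f_s=\varrho d^2\hat V_s(\xi)$. In the coordinates $\xi$, the field $W$ has components
$$d^2z_sz_d\hat V_s=\hat V_s+O(n^{-3}).$$

Now follow Appendix C. The jury size $r$ is bounded, $N=O(n)$, and the coefficients $c_i$ are polynomially bounded rationals. So $1/h$ can be taken to be a polynomially bounded integer. By (11), $M=O(n\log n)$ juries make the error at most $\varepsilon\varrho h/3$, and then (13) holds.

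There are $P=O(n^2\log n)$ live slots, and $\kappa=1+O(n^{-3})<1+1/P$. Hence $n_i=i$ satisfies (12). The idle slots, $m$ and $L$ are therefore polynomial in $n$, and $p=q^{z_0}$ can be written down in polynomial time.

*The readout.* Let $s$ be the coordinate corresponding to $u_1$. Choose a token in the fork's slot for $s$, and let $n_*$ be the size of that slot. The token has probability $b(1/d+\varrho u_1)/n_*$. This exceeds
$$\theta=\frac{b\,(1/d+\varrho/2)}{n_*}$$
in some round if and only if the machine accepts. ∎
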